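\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Value of Cross-Venue Tracking for Reach Advertising in Public Wi-Fi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advertisers who sponsor public Wi-Fi pay to reach distinct users, so an ad repeated to a roaming user is wasted. We ask how much of the optimal auction revenue survives when $m$ venues cannot track users across venues, and how much information restores it. We assume that each visit carries one ad, that advertisers are risk neutral, and that the value of reaching a user depends only on a profile visible at every venue. The distributions of visits and of advertiser types are arbitrary. If each venue knows only its own visit records, the worst-case fraction of revenue retained is $(1+o(1))\ln\ln m/\ln m$. More generally, let the user's device disclose $b$ bits per visit, and put $\kappa=2^b/\ln m$. The worst-case fraction is $(1+o(1))\kappa\ln(1/\kappa)$ as $\kappa\to0$. It is $1-\Theta(\kappa^{-2})$ when $m$ is large and $\ln m\le 2^b\le\sqrt m$. Hence, for large $m$ and $m^{-1/2}\le\varepsilon\le1/2$, guaranteeing a $1-\varepsilon$ fraction takes exactly $\log_2\ln m+\frac12\log_2(1/\varepsilon)+O(1)$ bits per visit. These bounds do not depend on the numbers of advertisers or visits. If an ad's value may depend on the venue that shows it, the retained fraction can instead be polynomially small in $m$.
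\end{abstract}

\begin{IEEEkeywords}
Wi-Fi advertising, frequency capping, user tracking, mechanism design.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}

Many venue owners (VOs) give mobile users (MUs) a period of free Wi-Fi in return for watching an ad. An ad platform connects the VOs to advertisers (ADs). Yu, Cheung, Gao, and Huang \cite{yu} modeled this market and solved for its prices and revenue shares. In their model, an AD profits when an interested MU sees its ad \emph{at least once}. The quantity being sold is therefore reach, and a second display to the same MU is worth nothing.

The analysis in \cite{yu} treats venues separately, gives all MUs at a venue the same Poisson visiting frequency, and sells randomly rotated ads at a posted price. It leaves open the distribution of ads over several venues, auctions with budgets, and richer models of visits. These questions are linked. When MUs roam, an occasional visitor should see the most valuable ads, whereas a frequent one has already seen them elsewhere. A venue may be unable to tell the two apart.

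The platform can remove this waste by linking each MU's logins across venues, but it then holds a record of the MU's movements. We study two questions. How much revenue can be lost by giving up this record, if the best possible auction is used in both cases? How many bits must a device disclose to recover that revenue?

\subsection{Contributions}

We consider $m$ venues, each of which remembers its own visitors. At each visit the venue offers a list of $s$ ads, and the device chooses one. This discloses $\log_2 s$ bits, and $s=1$ means no cross-venue information. ADs are risk neutral, and their value for reaching an MU depends only on a profile that every venue can see. Let $\Phi(m,s)$ be the worst-case ratio between the optimal revenue with such lists and the optimal revenue with full tracking. With $\kappa=s/\ln m$, our main result (Theorem~\ref{thm}) is
\begin{align*}
\Phi(m,s)=\begin{cases}
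(1+o(1))\,\kappa\ln(1/\kappa), & \text{as }\kappa\to0,\\
1-\Theta(\kappa^{-2}), & \text{if $m$ is large and }\ln m\le s\le\sqrt m.
\end{cases}
\end{align*}
The proof has two parts.

\subsubsection{Delivery Policies}
The venue samples its list at random, and the device takes the best ad that it has not yet seen. For short lists, sampling ranks on a logarithmic scale gives the optimal leading constant. For long lists, we add sampling weight near the ranks where values drop quickly. A convexity argument turns these policies into auctions.

\subsubsection{Matching Limits}
We construct markets in which no mechanism does asymptotically better. These limits hold for every policy whose displayed ad has maximal leakage at most $\log_2 s$ bits, whether or not it uses lists.

Under the assumptions above, the main consequences are as follows.
\begin{itemize}
\item \emph{Value of Tracking}: Cross-venue tracking multiplies the optimal revenue by at most $(1+o(1))\ln m/\ln\ln m$. This is tight even for Poisson visits, once MUs have different frequencies.
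\item \emph{Number of Bits}: For large $m$ and $m^{-1/2}\le\varepsilon\le1/2$, a worst-case loss of at most $\varepsilon$ requires $\log_2\ln m+\frac12\log_2(1/\varepsilon)+O(1)$ bits per visit, and this many suffice.
\item \emph{General Auctions}: The guarantees allow multi-dimensional and correlated AD types, including private budgets.
\item \emph{Role of the Assumptions}: The results extend to known concave returns from boundedly many repetitions. They fail if an ad's value depends on where it is shown.
\end{itemize}

\subsection{Related Work}

Athey \emph{et al.} \cite{athey} and D'Annunzio and Russo \cite{dannunzio} studied how duplicated impressions and tracking affect competition, with two publishers in their baseline models. Buchbinder \emph{et al.} \cite{buchbinder} studied frequency capping with known identities. Gao and Qiao \cite{gao} studied it under $k$-anonymity and measured the loss experimentally. Choosing from a list on the device appears in Adnostic \cite{adnostic} and in Chrome's Select URL interface \cite{selecturl}, which was specified with at most eight entries. We are not aware of an earlier tight bound relating revenue, the number of publishers, and the list length.

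The closest mathematical work concerns agents that cannot coordinate. Collet and Korman \cite{collet} observed that a \emph{known} number of independent draws achieves a $1-1/e$ fraction of the best weighted coverage. Fujii \cite{fujii} proved that $m$ agents with correlated private information achieve a $\Theta(1/\sqrt m)$ fraction in the worst case over monotone submodular objectives. Feinerman and Korman \cite{feinerman} showed that about $\log\log k$ bits of advice are needed for efficient search of the plane by an unknown number $k$ of agents. Babaioff \emph{et al.} \cite{babaioff} obtained logarithmic losses in auctions with unknown supply, where the cause is incentives.

Several of our tools are borrowed. Sampling from a window proportional to a local counter comes from parallel search \cite{korman}, and guessing an unknown scale logarithmically is standard (see, e.g., \cite{babaioff}). Scaling allocations and payments by an approximation factor follows Lavi and Swamy \cite{lavi}. Lemma~\ref{lem:mass} is the classical weak-type argument for the Hardy--Littlewood maximal function. The exponent $2$ in our result parallels the approximation of convex curves by polygons \cite{dudley}.

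\section{System Model}\label{sec:model}

\subsection{VOs and MUs}

There are $m\ge2$ venues, operating over the period $[0,1]$. A \emph{visit} is one advertising sponsored time segment. As in \cite{yu}, each visit carries one ad or one of the VO's own promotions, and an MU's access choices do not depend on which is shown. We fix the Wi-Fi prices arbitrarily and disregard premium segments.

An MU has a \emph{profile} $z$ from a finite set and an \emph{itinerary} $(j_1,\tau_1),\dots,(j_K,\tau_K)$. Here $j_t$ and $\tau_t$ are the venue and time of its $t$-th visit, and $K$ is finite. The joint distribution of profile and itinerary is arbitrary. The \emph{local count} of a visit is $u$ if it is the MU's $u$-th visit to that venue. We will often use the following fact:
\begin{align}
\text{for every $x>0$, fewer than $mx$ visits have local count below $x$.}\label{eq:count}
\end{align}

\subsection{ADs}

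There are $M$ ADs, each with one ad. The \emph{reach} $r_{iz}$ is the probability that a random MU has profile $z$ and sees ad $i$ at least once.

\begin{assumption}\label{ass}
Every venue observes the profile at every visit. AD $i$ is risk neutral, and its payoff is $\sum_z w_{iz}r_{iz}$ minus its payment, for some values $w_{iz}\ge0$.
\end{assumption}

An AD's type consists of its values and, optionally, a budget that its payment must never exceed. Types are private and have an arbitrary joint distribution. In the terms of \cite{yu}, $w_{iz}$ is proportional to the profit per sale times the AD's popularity among MUs of profile $z$. Popularity can differ across venues because their audiences differ. Assumption~\ref{ass} means that tracking serves to coordinate displays and reveals nothing further about interests.

\subsection{Ad Delivery Policies}

A \emph{policy} is run separately for each MU. At visit $t$ it displays $X_t\in\{0,1,\dots,M\}$, where $0$ denotes a promotion. It may use fresh randomness and a seed $\omega$ that is shared by all venues and independent of the MUs. It cannot see future visits.

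The \emph{history} $\mathcal H_t$ consists of $z$, $(j_t,\tau_t)$, and everything that happened at the MU's earlier visits. The \emph{record} $\ell_t$ consists of $z$, $(j_t,\tau_t)$, and everything that happened at its earlier visits to venue $j_t$. For an integer $s\ge1$, we compare three classes of policies.

\textbf{Full Tracking}: $X_t$ may depend on all of $\mathcal H_t$.

\textbf{$s$-List}: The venue uses $\ell_t$ and $\omega$ to draw a list of $s$ entries, with repetitions allowed. The device, which knows $\mathcal H_t$ and anything the venue tells it, selects the entry to be displayed.

\textbf{$s$-Leakage}: There are numbers $y_i(\ell,\omega)\ge0$ such that
\begin{align}
\Pr(X_t=i\mid\mathcal H_t,\omega)\le y_i(\ell_t,\omega),\qquad \sum_{i=0}^M y_i(\ell,\omega)\le s.\label{eq:leak}
\end{align}

A scheme in which the device sends $b$ bits per visit is a $2^b$-list policy, since the venue can list its response to each message. Conversely, a selection from $2^b$ entries takes $b$ bits. Every $s$-list policy satisfies \eqref{eq:leak}, with $y_i$ the expected multiplicity of $i$ in the list. Condition \eqref{eq:leak} says that, given the record and the seed, the maximal leakage \cite{issa} from the history to the displayed ad is at most $\log_2s$ bits.

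\subsection{Ad Platform}

A \emph{mechanism} maps the ADs' reports to a policy and to payments, possibly at random. It must respect budgets, and it must be incentive compatible and individually rational in expectation over its own randomness. One may use either the Bayesian or the dominant-strategy version of these constraints throughout. Let ${\rm Rev}^{\rm full}$, ${\rm Rev}^{\rm list}_s$, and ${\rm Rev}^{\rm leak}_s$ be the suprema of the expected total payment over mechanisms that use the respective classes. This total is what the platform shares with the VOs.

\begin{problem}
Determine
\begin{align*}
\Phi^{\rm list}(m,s)\triangleq\inf\frac{{\rm Rev}^{\rm list}_s}{{\rm Rev}^{\rm full}},\qquad
\Phi^{\rm leak}(m,s)\triangleq\inf\frac{{\rm Rev}^{\rm leak}_s}{{\rm Rev}^{\rm full}},
\end{align*}
where the infima are over all markets with $m$ venues that satisfy Assumption~\ref{ass} and have $0<{\rm Rev}^{\rm full}<\infty$.
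\end{problem}

Both ratios are non-decreasing in $s$, and $\Phi^{\rm list}\le\Phi^{\rm leak}$. We write $\kappa\triangleq s/\ln m$. Since $\ln m\ge1/\kappa$, the limit $\kappa\to0$ forces $m\to\infty$. All $o(1)$ terms in this limit are uniform in $m$ and $s$.

\section{From Auctions to Ad Delivery}

We first remove incentives from the problem. Consider one MU and ads ranked by value, $v_1\ge v_2\ge\dots\ge v_M\ge0$. Ranks above $M$ are dummy ads of value zero. They are displayed as promotions, but the device marks them as seen. Define
\begin{align*}
V(k)\triangleq v_1+\dots+v_k,\qquad \Delta_k\triangleq v_k-v_{k+1}.
\end{align*}
Let $C_k$ be the number of ranks in $\{1,\dots,k\}$ that the MU sees, and let $W$ be the total value of the distinct ads that it sees. Then
\begin{align}
W=\sum_k\Delta_kC_k,\qquad V(n)=\sum_k\Delta_k\min\{k,n\}.\label{eq:layers}
\end{align}
Every policy has $W\le V(K)$. Full tracking attains this bound by showing the ads in rank order.

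The proofs of all propositions are in the appendix.

\begin{proposition}[Simulating a mechanism]\label{p:reduce}
Suppose that for every value sequence, some $s$-list policy has $\E W\ge\alpha V(K)$ on every itinerary. Let $0<\alpha'<\alpha$. Under Assumption~\ref{ass}, for every full tracking mechanism there is an $s$-list mechanism in which, for all reports, every expected reach and expected payment is exactly $\alpha'$ times the original. In particular, $\Phi^{\rm list}(m,s)\ge\alpha$.
\end{proposition}

Thus we can compare optimal revenues without knowing the optimal auction. The proposition asserts existence, and we make no claim about the cost of computing the mechanism.

\section{Ad Delivery with Random Lists}

Both of our policies have the following form. At a visit with local count $u$, the venue draws $s$ ranks independently from a distribution $p^{(u)}$. The device selects the smallest rank in the list that it has not seen, or the first entry if it has seen them all.

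\subsection{Short Lists}

By \eqref{eq:count}, at most visits the total $K$ lies between $u$ and a moderate multiple of $mu$. The venue therefore faces about $\ln m$ possible scales, however large $K$ is. Fix $R>2$ and let $H=\ln(mR^2)$. To sample from $p^{(u)}$, draw $x$ with density $1/(Hx)$ on $[u/R,\,umR]$ and return $\lceil x\rceil$.

\begin{proposition}[Short lists]\label{p:short}
Let $\psi=(1-1/R)\left(1-(2/R)^{s/H}\right)$. For all values and all itineraries, this policy has
\begin{align*}
\E W\ge\frac{\psi}{1+\psi R}\,V(K).
\end{align*}
With $R=1/(\kappa\ln^2(1/\kappa))$, the factor is $(1+o(1))\kappa\ln(1/\kappa)$ as $\kappa\to0$.
\end{proposition}

This policy needs only the order of the values.

\subsection{Long Lists}

When $\kappa$ is large, nearly every visit can show a new ad, and the remaining loss comes from showing ads out of order. This is costly only where the values drop quickly, so we sample those regions more densely. Assume $v_1>0$, since otherwise there is nothing to deliver. Define
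\begin{align}
Q_i\triangleq\sup_{I}\frac1{|I|}\sum_{k\in I}\frac{\Delta_k}{V(k)},\qquad q_i\triangleq\frac1i+\sqrt{Q_i},\label{eq:q}
\end{align}
where the supremum is over finite integer intervals $I$ with $i\in I\subset[i/3,\infty)$. Let $p^{(u)}_i$ be proportional to $q_i$ on the window $u/m<i\le2m^2u$, and zero elsewhere.

\begin{proposition}[Long lists]\label{p:long}
Let $m\ge4$. For all values and all itineraries, this policy has
\begin{align*}
\E W\ge\left(1-\frac3m-70\left(\frac{40}{\kappa}\right)^2\right)V(K).
\end{align*}
\end{proposition}

Neither policy uses the distribution of itineraries.

\section{Limits on Revenue under Bounded Leakage}\label{sec:limits}

Our hard markets have one profile, commonly known values, and no budgets. The optimal revenue of a class of policies is then the supremum of $\E W$ over that class. Indeed, individual rationality permits no more, and the platform can charge each AD its expected value. In particular, ${\rm Rev}^{\rm full}=\E V(K)$.

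MUs follow \emph{random tours}. The order $j_1,\dots,j_m$ is a uniformly random permutation of the venues. The times are $\tau_t=\tau_0+t/(m(m+1))$, where $\tau_0$ is uniform on $[0,m/(m+1)]$. The MU makes the first $K\le m$ of these visits. The permutation, $\tau_0$, and $K$ are independent.

\begin{proposition}[Small leakage]\label{p:low}
As $\kappa\to0$, there are random tour markets with
\begin{align*}
{\rm Rev}^{\rm leak}_s\le(1+o(1))\,\kappa\ln(1/\kappa)\,{\rm Rev}^{\rm full}.
\end{align*}
\end{proposition}

These markets have about $\ln m/\ln(1/\kappa)$ equally valuable classes of MUs. Each class needs its own group of ads, and a policy can serve only about $s$ groups.

\begin{proposition}[Large leakage]\label{p:high}
There is an absolute constant $c>0$ with the following property. For each sufficiently large $m$, there is a random tour market in which ${\rm Rev}^{\rm leak}_s\le(1-c/\kappa^2)\,{\rm Rev}^{\rm full}$ whenever $\ln m\le s\le\sqrt m$.
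\end{proposition}

Here the values and the visit counts follow power laws. The leakage constraint often forces the rank of the $t$-th ad to differ from $t$ by order $t/\kappa$. The resulting loss is quadratic in this displacement.

\section{Trade-off between Revenue and Information}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, let $\Phi$ denote either $\Phi^{\rm list}$ or $\Phi^{\rm leak}$, and let $\kappa=s/\ln m$.

(i) As $\kappa\to0$, $\Phi(m,s)=(1+o(1))\,\kappa\ln(1/\kappa)$. In particular,
\begin{align*}
\Phi(m,1)=(1+o(1))\frac{\ln\ln m}{\ln m}\qquad\text{as }m\to\infty.
\end{align*}

(ii) There are absolute constants $c,C>0$ such that, for sufficiently large $m$ and $\ln m\le s\le\sqrt m$,
\begin{align*}
c/\kappa^2\le1-\Phi(m,s)\le C/\kappa^2.
\end{align*}
\end{theorem}

\begin{proof}
Recall that $\Phi^{\rm list}\le\Phi^{\rm leak}$. Item (i) follows from Propositions \ref{p:reduce}, \ref{p:short}, and \ref{p:low}. Item (ii) follows from Propositions \ref{p:reduce}, \ref{p:long}, and \ref{p:high}, because $1/m\le1/\kappa^2$ in this range.
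\end{proof}

While $\kappa$ is small, each additional bit almost doubles the guaranteed revenue. In the range of item (ii), the worst-case loss is of order $4^{-b}\ln^2m$ with $b$ bits.

\begin{corollary}[Bits per visit]\label{cor}
Under Assumption~\ref{ass}, for sufficiently large $m$ and $m^{-1/2}\le\varepsilon\le1/2$, the least $b$ with $\Phi(m,2^b)\ge1-\varepsilon$ is
\begin{align*}
\log_2\ln m+\tfrac12\log_2(1/\varepsilon)+O(1),
\end{align*}
where the last term is bounded in absolute value by an absolute constant.
\end{corollary}

The short proof is in the appendix. These statements are asymptotic. We have not optimized the constants, and they should not be used to size a practical list.

\section{Impact of Modeling Assumptions}

Random tours are not needed for item (i). It is enough to take the Poisson visits of \cite{yu} and let the frequency vary among MUs.

\begin{proposition}[Poisson visits]\label{p:poisson}
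The bound of Proposition~\ref{p:low} also holds in markets where each MU has a frequency $\lambda$ and visits the venues according to independent Poisson processes of rate $\lambda/m$.
\end{proposition}

Repeated displays may also have some value.

\begin{proposition}[Concave returns]\label{p:concave}
Replace the event ``sees ad $i$ at least once'' in the definition of $r_{iz}$ by the weight $f_i(\text{number of displays of ad }i)$. Suppose that each $f_i$ is commonly known, non-decreasing, concave, and eventually constant, with $f_i(0)=0$. Theorem~\ref{thm} holds for this larger class of markets.
\end{proposition}

The value of a display cannot, however, be allowed to depend freely on the venue.

\begin{proposition}[Venue-dependent values]\label{p:venue}
Suppose that each AD counts an MU as reached only if the MU sees its ad at a venue in an AD-specific eligible set. Let $m=2^d$, where $d$ is a sufficiently large multiple of $16$. There is such a market with ${\rm Rev}^{\rm leak}_s\le(s+1)\,m^{-1/16}\,{\rm Rev}^{\rm full}$ for every $s$.
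\end{proposition}

In that setting, a constant fraction of the revenue requires $\Omega(\log m)$ bits per visit, exponentially more than in Corollary~\ref{cor}.

\section{Conclusion}

For risk-neutral ADs whose values depend only on a visible profile, we determined the worst-case value of cross-venue tracking asymptotically, including its leading constant. For large $m$ and $m^{-1/2}\le\varepsilon\le1/2$, we also determined, up to an additive constant, the number of bits per visit that recovers a $1-\varepsilon$ fraction of the optimal revenue.

Three questions remain open. Our information constraint applies to each visit, so a venue can accumulate information about a regular customer, and a budget for the whole period may lead to a different trade-off. We do not know the correct exponent for venue-dependent values. Finally, we held the Wi-Fi prices fixed, and have not solved for the prices and revenue shares of \cite{yu} when competing VOs share roaming MUs.

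\appendix

\subsection{Proof of Proposition \ref{p:reduce}}
\begin{proof}
Let $P$ be the set of reach vectors $(r_{iz})$ of $s$-list policies. It is convex, because the seed can choose between two policies. It is also closed under decreasing a coordinate to any nonnegative value. To see this, let the seed decide with a suitable probability to replace ad $i$ by a promotion for all MUs of profile $z$. The venues and devices otherwise behave as if the ad had been shown.

Let $r$ be the reach vector of a full tracking policy. We claim that $\alpha r$ lies in the closure of $P$. Otherwise, some vector $w$ satisfies
\begin{align}
\alpha\langle w,r\rangle>\sup_{r'\in P}\langle w,r'\rangle.\label{eq:sep}
\end{align}
Replacing $w$ by its positive part does not decrease the left side. It leaves the right side unchanged, since coordinates can be set to zero in $P$. So assume $w\ge0$. For each profile $z$, sort $(w_{iz})_i$, let $V_z$ be the corresponding partial sums, and use the policy in the hypothesis. This gives $r'\in P$ with $\langle w,r'\rangle\ge\alpha\E V_z(K)\ge\alpha\langle w,r\rangle$, contradicting \eqref{eq:sep}.

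Fix a dense sequence in $P$. As $\alpha'<\alpha$, some term dominates $\alpha'r$ in every coordinate. Take the first such term and decrease it to exactly $\alpha'r$. This choice is measurable in $r$.

Now take a full tracking mechanism. For given reports, let $r$ be its expected reach vector, which is itself the reach vector of a full tracking policy. Implement $\alpha'r$ as above. Collect the original payments with probability $\alpha'$, and collect nothing otherwise. The reports that risk exceeding an AD's budget are the same as before. For every true type and all other reports, the expected payoff is multiplied by $\alpha'$. Hence all constraints are preserved, and the revenue is multiplied by $\alpha'$.
\end{proof}

\subsection{Proof of Proposition \ref{p:short}}
\begin{proof}
By \eqref{eq:layers}, it suffices to show that $\E C_k\ge\frac{\psi}{1+\psi R}\min\{k,K\}$ for every $k$. The count $C_k$ is non-decreasing in $k$ and in the number of visits. We may therefore replace both $k$ and $K$ by their minimum, truncating the itinerary, and assume $k=K\ge1$.

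By \eqref{eq:count}, at least $(1-1/R)K$ visits have local count $u\ge K/(mR)$. At such a visit, $[K/R,K]\subset[u/R,umR]$. Suppose that at most $K/R$ of the top $K$ ranks have been seen before the visit. The set of $x\in[K/R,K]$ for which $\lceil x\rceil$ has been seen then has length at most $K/R$. Since the density is decreasing, one draw gives an unseen rank at most $K$ with probability at least
\begin{align*}
\int_{2K/R}^K\frac{dx}{Hx}=\frac{\ln(R/2)}H.
\end{align*}
The visit thus increases the count with conditional probability at least $1-(2/R)^{s/H}$.

The supposition holds before every visit if the final count satisfies $C_K\le K/R$. Summing over visits and applying Markov's inequality gives
\begin{align*}
\frac{\E C_K}K\ge\psi\Pr(C_K\le K/R)\ge\psi\left(1-R\,\frac{\E C_K}K\right).
\end{align*}
This rearranges to the first claim.

Let $\Lambda=\ln(1/\kappa)$ and $R=1/(\kappa\Lambda^2)$. As $\kappa\to0$, we have $\ln R=(1+o(1))\Lambda$. Also $R\le1/\kappa\le\ln m$, so $H=(1+o(1))\ln m$. Hence $\psi=(1+o(1))\kappa\Lambda$ and $\psi R\to0$.
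\end{proof}

\subsection{Proof of Proposition \ref{p:long}}

All intervals in this subsection consist of integers. We first bound the total sampling weight.

\begin{lemma}\label{lem:mass}
Let $m\ge4$ and $\kappa_0=\kappa/40$. Every rank $i$ in the window for local count $u$ satisfies $s\,p_i^{(u)}\ge\kappa_0q_i$.
\end{lemma}
\begin{proof}
Fix $n\ge1$ and put $k_1=\lceil n/3\rceil$. For $i\in[n,2n)$, all intervals in \eqref{eq:q} lie in $[k_1,\infty)$, and
\begin{align*}
\sum_{k\ge k_1}\frac{\Delta_k}{V(k)}\le\frac{v_{k_1}}{V(k_1)}\le\frac1{k_1}\le\frac3n.
\end{align*}
Let $x>0$. Each $i\in[n,2n)$ with $Q_i>x^2$ lies in such an interval $I$ with $|I|<x^{-2}\sum_{k\in I}\Delta_k/V(k)$. A minimal family of these intervals covering all such $i$ covers no integer more than twice. So there are at most $6/(nx^2)$ such $i$, and
\begin{align*}
\sum_{i\in[n,2n)}q_i\le1+\int_0^\infty\min\left\{n,\frac6{nx^2}\right\}dx=1+2\sqrt6<6.
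\end{align*}
A window meets at most $3\log_2m+3\le6.5\ln m$ intervals of the form $[2^a,2^{a+1})$. Its total weight is therefore at most $40\ln m$.
\end{proof}

Let $U(a,b]$ denote the number of ranks in $(a,b]$ that remain unseen at the end of the itinerary.

\begin{lemma}\label{lem:interval}
Fix an itinerary, integers $0\le a\le b$, and $y>0$. Suppose that at each of $n$ designated visits, $s\,p_i^{(u)}\ge y$ for all $i\in(a,b]$. Then
\begin{align*}
\E U(a,b]\le(b-n)^++\frac1y\,e^{-y(|b-n|+1/2)}.
\end{align*}
\end{lemma}
\begin{proof}
Call a designated visit \emph{open} if its list contains no unseen rank at most $a$. Every other designated visit displays a new rank at most $a$, so at least $n-a$ visits are open. After $t$ visits, let $O_t$ be the number of open visits and $U_t$ the number of unseen ranks in $(a,b]$.

Condition on the past and on visit $t+1$ being open. The entries are still independent, and each is an unseen rank in $(a,b]$ with probability at least $yU_t/s$. If any entry is such a rank, the device selects one of them. Hence $U_{t+1}=U_t-1$ with probability at least $1-e^{-yU_t}$. The conditional expectation of $e^{yU_{t+1}}-1$ is thus at most
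\begin{align*}
(e^{yU_t}-1)-(1-e^{-yU_t})\,e^{yU_t}(1-e^{-y})=e^{-y}(e^{yU_t}-1).
\end{align*}
At any other visit, $O_t$ is unchanged and $U_t$ does not increase. So $e^{yO_t}(e^{yU_t}-1)$ is a supermartingale. Writing $U=U(a,b]$, we obtain
\begin{align*}
\E\left[e^{yU}-1\right]\le e^{-y(n-a)}e^{y(b-a)}=e^{y(b-n)}.
\end{align*}
By convexity, $x(e^y-1)\le e^{yx}-1$ for every integer $x$. With $d=(b-n)^+$ and $x=U-d$, this gives
\begin{align*}
(e^y-1)\,\E[U-d]\le e^{-yd}\left(1+e^{y(b-n)}\right)-1=e^{-y|b-n|}.
\end{align*}
Finally, $e^y-1\ge ye^{y/2}$.
\end{proof}

\begin{proof}[Proof of the proposition]
Fix an itinerary with $K\ge1$. Designate the visits with local count at least $K/m^2$, and let $n$ be their number. By \eqref{eq:count}, $n\ge(1-1/m)K\ge3K/4$. The window of each designated visit contains $(K/m,2K]$. Put
\begin{align*}
D_k\triangleq\min\{k,n\}-\E C_k=\E U(0,k]-(k-n)^+,\qquad
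\xi\triangleq\frac2m+\frac2{\kappa_0}e^{-\kappa_0/8}.
\end{align*}
By \eqref{eq:layers}, $V(n)-\E W=\sum_k\Delta_kD_k$.

\emph{\textbf{Case A}: ranks far from $n$.} We claim that
\begin{align}
D_k\le\xi\min\{k,n\}\qquad\text{whenever }|k-n|>n/4.\label{eq:far}
\end{align}
If $5n/4<k\le2n$, apply Lemma~\ref{lem:interval} with $a=\lfloor K/m\rfloor$, $b=k$, and $y=\kappa_0/(2n)$. This choice of $y$ is valid by Lemma~\ref{lem:mass} and $q_i\ge1/i$. Since $U(0,a]\le a\le2n/m$, we get $D_k\le\xi n$. If $k>2n$, then $D_k\le D_{2n}\le\xi n$.

If $1\le k<3n/4$, keep only the first $K'=\min\{K,2k\}$ visits, which can only increase $U(0,k]$. Designate visits as before, with $K'$ in place of $K$. There are at least $4k/3$ of them: their number is $n$ if $K'=K$, and at least $3k/2$ otherwise. Lemma~\ref{lem:interval} with $a=\lfloor K'/m\rfloor$, $b=k$, and $y=\kappa_0/k$ gives
\begin{align*}
D_k\le\frac{2k}m+\frac k{\kappa_0}e^{-\kappa_0/3}\le\xi k.
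\end{align*}
As $D_0=0$, this proves \eqref{eq:far}.

\emph{\textbf{Case B}: ranks near $n$.} For $r\ge0$, define
\begin{align*}
d_r=2^r-1,\qquad I_r=\{k:|k-n|<d_{r+1}\}.
\end{align*}
Let $L$ be the largest $r$ with $d_{r+1}-1\le n/2$. Then $I_L\subset[n/2,3n/2]\subset(K/m,2K]$ and $d_{L+1}\le n$. Maximality gives $2d_{L+1}=d_{L+2}-1>n/2$. Therefore \eqref{eq:far} covers every $k\notin I_L$, including $k_0=n-d_{L+1}\ge0$.

For $r\le L$, let $G_r=\sum_{k\in I_r}\Delta_k$. The interval $I_r$ is admissible in \eqref{eq:q} for each $i\in I_r$. It has fewer than $2^{r+2}$ elements, and $V(k)\le2V(n)$ on it. By Lemma~\ref{lem:mass}, at every designated visit,
\begin{align*}
s\,p_i^{(u)}\ge y_r\triangleq\kappa_0\sqrt{\frac{G_r}{2^{r+3}V(n)}}\qquad\text{for all }i\in I_r.
\end{align*}

Take $k\in I_L$ with $\Delta_k>0$, and let $\rho$ satisfy $d_\rho\le|k-n|<d_{\rho+1}$. Then $y_r>0$ for $\rho\le r\le L$. Split $(k_0,k]$ into the pieces $(n-d_{r+1},n-d_r]$ for $\rho<r\le L$, and the piece $(n-d_{\rho+1},k]$ with index $\rho$. The piece with index $r$ lies in $I_r$, and its right endpoint is at distance at least $d_r$ from $n$. Only the piece with index $\rho$ can end above $n$. Since $d_r+1/2\ge2^{r-1}$, Lemma~\ref{lem:interval} and \eqref{eq:far} yield
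\begin{align}
D_k\le\xi k_0+\sum_{r=\rho}^L\frac{e^{-x_r}}{y_r},\qquad x_r\triangleq2^{r-1}y_r.\label{eq:near}
\end{align}

\emph{\textbf{Combination of the cases}.} Multiply \eqref{eq:far} and \eqref{eq:near} by $\Delta_k$ and sum over $k$. We have $k_0\le\min\{k,n\}$ for $k\in I_L$, and $G_r/y_r=16V(n)x_r/\kappa_0^2$ when $G_r>0$. Hence
\begin{align*}
V(n)-\E W\le\xi V(n)+\frac{16V(n)}{\kappa_0^2}\sum_{r\le L:\,G_r>0}x_re^{-x_r}.
\end{align*}
As $G_r$ is non-decreasing, $x_{r+1}\ge\sqrt2\,x_r$. The real intervals $(x_r/\sqrt2,x_r]$ are therefore disjoint, and integrating $e^{-x}$ over them gives $\sum_rx_re^{-x_r}\le(1-2^{-1/2})^{-1}<4$. The inequality $e^{-x}\le1/(ex)$ gives $\xi\le2/m+6/\kappa_0^2$. Thus
\begin{align*}
V(n)-\E W\le\left(\frac2m+\frac{70}{\kappa_0^2}\right)V(n).
\end{align*}
The result follows because $(1-1/m)V(K)\le V(n)\le V(K)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:low}}

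A policy cannot see future visits. On a random tour, we may therefore run it through all $m$ visits to obtain $X_1,\dots,X_m$, independently of $K$. The MU sees the first $K$ of these ads.

\begin{lemma}\label{lem:envelope}
For every $s$-leakage policy on a random tour, there are $\bar y_i\ge0$ such that $\sum_i\bar y_i\le(1+1/m)s$ and $\Pr(X_t=i)\le\bar y_i$ for all $t$ and $i$.
\end{lemma}
\begin{proof}
Each visit is the first to its venue, so the record is just $(j_t,\tau_t)$. The venue is uniform, the time has density at most $1+1/m$ on $[0,1]$, and these two are independent of each other and of $\omega$. By \eqref{eq:leak}, we can take
\begin{align*}
\bar y_i=\frac{1+1/m}{m}\sum_{j=1}^m\int_0^1\E\,y_i((j,\tau),\omega)\,d\tau.
\end{align*}
\end{proof}

\begin{proof}[Proof of the proposition]
Let $\Lambda=\ln(1/\kappa)$, $B=\lceil\Lambda/\kappa\rceil$, and $J=\lfloor\log_Bm\rfloor$. For small $\kappa$ we have $1<\Lambda<B$. Since $\ln B=(1+o(1))\Lambda$ and $\ln m\ge1/\kappa$, we also have $J=(1+o(1))\ln m/\Lambda\to\infty$.

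For $b=1,\dots,J$, group $b$ contains $B^b$ ads of value $\Lambda^{-b}$. For $a=1,\dots,J$, let $\Pr(K=B^a)=\nu(\Lambda/B)^a$, where $\nu$ is a normalizing constant. As $V(B^a)\ge(B/\Lambda)^a$, we have ${\rm Rev}^{\rm full}\ge\nu J$.

Let $Y_b$ be the sum of $\bar y_i$ over group $b$. Given $K=B^a$, count the groups $b<a$ in full, and apply Lemma~\ref{lem:envelope} and a union bound to the others:
\begin{align}
\left(\frac\Lambda B\right)^a\E[W\mid K=B^a]\le\sum_{b<a}\left(\frac\Lambda B\right)^{a-b}+\sum_{b\ge a}\Lambda^{a-b}Y_b.\label{eq:class}
\end{align}
Summing over $a$ gives
\begin{align*}
\frac{\E W}{{\rm Rev}^{\rm full}}\le\frac{\Lambda}{B-\Lambda}+\frac{\Lambda}{\Lambda-1}\cdot\frac{(1+1/m)s}{J}.
\end{align*}
The first term is $(1+o(1))\kappa$, and the second is $(1+o(1))\kappa\Lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{p:high}}
\begin{proof}
Take $M=m+1$ and $v_i=\sqrt i-\sqrt{i-1}$. For $k\le m$, we have $V(k)=\sqrt k$, and Jensen's inequality gives
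\begin{align*}
\Delta_k=\frac14\int_{-1}^1(1-|x|)(k+x)^{-3/2}\,dx\ge\frac14k^{-3/2}.
\end{align*}
Let $\Pr(K=n)=\nu n^{-3/2}$ for $1\le n\le m$. Then ${\rm Rev}^{\rm full}\le2\nu\ln m$.

Fix an $s$-leakage policy. Let $X'_t=X_t$ if visit $t$ displays an ad for the first time, and let $X'_t=\infty$ otherwise. Define
\begin{align*}
F(k,n)=\min\{k,n\}-\#\{t\le n:X'_t\le k\}\ge0.
\end{align*}
By \eqref{eq:layers},
\begin{align}
{\rm Rev}^{\rm full}-\E W\ge\frac\nu4\sum_{k,n\le m}(kn)^{-3/2}\,\E F(k,n).\label{eq:loss}
\end{align}
The finite values of $X'_t$ are distinct, so
\begin{align}
F(k,n)\ge\begin{cases}\#\{t\le n:X'_t>k\},&\text{if }k\ge n,\\ \#\{t>n:X'_t\le k\},&\text{if }k<n.\end{cases}\label{eq:F}
\end{align}

\emph{Choice of scales.} For large $m$, there are at least $\frac14\ln m$ powers $h$ of $4$ in $[\sqrt m,m/4]$. The intervals $(h,4h]$ are disjoint, and $\sum_i\bar y_i\le2s$ in Lemma~\ref{lem:envelope}. Hence at least $\frac18\ln m$ of these powers satisfy
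\begin{align*}
\sum_{h<i\le4h}\bar y_i\le16\kappa.
\end{align*}
Fix one of them and let $g=\lfloor h/(96\kappa)\rfloor$. Since $\kappa\ge1$ and $h/\kappa\ge\ln m$, for large $m$ we have $1\le g<h$ and $g\ge h/(192\kappa)$.

\emph{Loss at one scale.} Call $t\in(2h,3h]$ \emph{displaced} if $|X'_t-t|>g$. By Lemma~\ref{lem:envelope}, the expected number of $t\in(2h,3h]$ that are not displaced is at most $(2g+1)\cdot16\kappa\le48g\kappa\le h/2$. So at least $h/2$ visits are displaced in expectation.

If $X'_t>t+g$, then \eqref{eq:F} counts $t$ for all pairs with $t\le n\le k\le t+g$. If $X'_t<t-g$, it counts $t$ for all pairs with $t-g-1\le k<n\le t-1$. In either case there are at least $g^2/2$ pairs, and all lie in $(h,4h]^2$. Consequently,
\begin{align*}
\sum_{k,n\in(h,4h]}(kn)^{-3/2}\,\E F(k,n)\ge\frac1{(4h)^3}\cdot\frac h2\cdot\frac{g^2}2\ge\frac1{256\cdot192^2\,\kappa^2}.
\end{align*}
Sum this bound over the chosen scales in \eqref{eq:loss}, and divide by ${\rm Rev}^{\rm full}\le2\nu\ln m$. The claim follows with $c=2^{-14}\cdot192^{-2}$.
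\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
We may assume $C\ge1$. The least power of two that is at least $\sqrt{C/\varepsilon}\,\ln m$ lies in $[\ln m,\sqrt m]$ for large $m$. It suffices by Theorem~\ref{thm}(ii).

Conversely, suppose that $\Phi(m,s)\ge1-\varepsilon$. We show that $\kappa\sqrt\varepsilon$ is at least a positive absolute constant. If $s>\sqrt m$, this follows from $\varepsilon\ge m^{-1/2}$. If $\ln m\le s\le\sqrt m$, it follows from item (ii). If $s<\ln m$, monotonicity and item (ii) at $\lceil\ln m\rceil$ give $\varepsilon\ge c/4$, while $\Phi(m,s)\ge1/2$ and item (i) bound $\kappa$ away from zero.
\end{proof}

\subsection{Proof of Proposition \ref{p:poisson}}
\begin{proof}
Use the construction for Proposition~\ref{p:low} with $J=\lfloor\log_Bm\rfloor-1$. Class $a$ now has frequency $\lambda=B^a\le m/B$. Its number of visits satisfies $\E\min\{K,\lambda\}\ge\lambda-\sqrt\lambda$, so ${\rm Rev}^{\rm full}\ge(1-B^{-1/2})\nu J$.

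Define $\bar y_i$ by the formula in the proof of Lemma~\ref{lem:envelope}. First visits to a given venue have intensity at most $\lambda/m$. Thus the expected number of first visits that display ad $i$ is at most $\lambda\bar y_i$. The expected number of repeat visits is at most $m(\lambda/m)^2/2\le B^{a-1}$. Each adds at most $\Lambda^{-a}$ from the groups $b\ge a$. Therefore \eqref{eq:class}, conditioned on the class, holds with an extra term $1/B$. Since $1/B=o(\kappa\Lambda)$, the conclusion is unchanged.
\end{proof}

\subsection{Proof of Proposition \ref{p:concave}}
\begin{proof}
The hard markets remain available, with $f_i(x)=\min\{x,1\}$. In the proof of Proposition~\ref{p:reduce}, only the construction that contradicts \eqref{eq:sep} changes. For profile $z$, replace ad $i$ by finitely many copies, where copy $k$ has value $w_{iz}(f_i(k)-f_i(k-1))$. Rank all copies together. No policy obtains more than $V_z(K)$. By concavity, displaying $k$ distinct copies of ad $i$ earns at least the sum of their values. The list policy for the copies therefore earns at least $\alpha V_z(K)$ in expectation, as required.
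\end{proof}

\subsection{Proof of Proposition \ref{p:venue}}
\begin{proof}
Let $T=2^{d/16}$. Choose a family $\mathcal S$ of $T$ subsets of $\{1,\dots,d\}$, each of size $d/2$, such that $|S\setminus S'|\ge d/8$ for all distinct members. A greedy choice succeeds for large $d$. Indeed, there are at least $2^d/(d+1)$ candidates, and each chosen set excludes at most $\sum_{k\le d/4}\binom dk\le2^{0.82d}$ of them.

Identify the venues with the vectors $x\in\{0,1\}^d$. For each $S\in\mathcal S$ and $\sigma\in\{0,1\}^S$, there is an ad $(S,\sigma)$ of commonly known value $1$. It is eligible at the venues with $x_S=\sigma$. An MU draws $S$ uniformly and fixes the coordinates outside $S$ uniformly at random. It then visits the $K=2^{d/2}$ venues of the resulting subcube in uniformly random order, at times $t/K$.

With full tracking, show any eligible unseen ad at each visit. One always exists, because the current venue $x$ is the only one in the subcube where $(S,x_S)$ is eligible. Hence ${\rm Rev}^{\rm full}=K$.

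Now take an $s$-leakage policy. For each $S'\ne S$, only $2^{|S\cap S'|}\le K/T^2$ ads of the form $(S',\sigma)$ are eligible anywhere in the subcube. These ads contribute at most $K/T$ in total. At each visit, the venue $x$ is uniform and independent of $S$, and it has no earlier record of the MU. Averaging \eqref{eq:leak} over $S$ shows that the visit displays $(S,x_S)$ with probability at most $s/T$. The expected total value, and hence the revenue, is at most $(s+1)K/T$.
\end{proof}

\end{document}
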